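# The Cost of Predicting Without the Kernel Trick When Random Features Are Not Secret

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinite layer networks can be learned online by sampling features in place of computing a kernel. Livni, Carmon and Globerson (2017) do this with fresh features in every round. If their learner must announce a prediction in each of $T$ rounds, it spends order $T^{5/2}$ feature evaluations, against $T^2$ kernel values for the kernel trick. We show that the exponent $5/2$ cannot be improved when the adversary sees the features of earlier rounds.

More generally, we determine the minimax regret up to constants for every budget. Suppose that features stay secret for $L$ rounds and that inputs have $D$ bits. Then optimal regret against networks of norm $B$ costs $\Theta(\min\{BT^{5/2}/L,\ DT^2\})$ evaluations. If nothing is secret and each label may also depend on the prediction, it costs $\Theta(\min\{T^3,DT^2\})$. The lower bounds hold for one layer of threshold units with uniform weights.

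## 1 Introduction

An infinite layer network (ILN) computes a function

$$x\mapsto\int\psi(x;w)f(w)\,d\mu(w),$$

where $\psi$ is a bounded unit, $\mu$ is a prior on its weights, and $f$ is the output layer. Suppose the kernel $\mathbb E_w[\psi(x;w)\psi(x';w)]$ has a closed form. Then online gradient descent has regret $O(B\sqrt T)$ against all $f$ of norm at most $B$, and it reads $O(T^2)$ kernel values. The method is deterministic, so it does not matter what the adversary knows about it.

Livni et al. (2017) obtain the same regret from $\tilde O(B^4T^2)$ sampled features, and conclude that sampling is comparable to the kernel trick. Their learner is charged for the exact value of its current function, which a separate procedure estimates when a prediction is needed. With $m$ samples, that estimate has variance $O(B^4T/m)$, and variance $v$ adds $v/2$ to the expected loss. Announcing all $T$ predictions at the same regret therefore takes $O(B^3T^{5/2})$ samples.

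This looks wasteful, since every feature is used once and discarded. On a sequence fixed in advance, one can keep $O(B\sqrt T)$ features throughout and pay only $O(BT^{3/2})$. Fresh features have one advantage, however: nobody could have seen them when the example was chosen. Stored features are part of the model, and the model may be published or leaked.

We ask what that advantage must cost. A learner might hope to keep a large stock of features, refresh it slowly, and predict from a fresh random part of it. We show that for unrestricted inputs no strategy improves on $T^{5/2}$. Two things do help: keeping the features secret for a while, and having short inputs. We quantify both, and show that combining them gives no further gain.

## 2 Problem Setup

An instance consists of an input space $\mathcal X$ with $|\mathcal X|\le2^D$, a probability space $(\Omega,\mu)$, and a function $\psi:\mathcal X\times\Omega\to[-1,1]$. We allow $D=\infty$. Write $\Phi(x)=\psi(x;\cdot)$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(\Omega,\mu)$.

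In round $t$ the adversary chooses $(x_t,y_t)\in\mathcal X\times[-1,1]$. The learner receives $x_t$, announces $\hat y_t\in[-1,1]$, and then receives $y_t$. The loss is $\ell_t(z)=\frac12(z-y_t)^2$.

The learner treats examples and features as black boxes. At any time it may draw a feature $w\sim\mu$, or *evaluate* $\psi(x_i;w)$ for any example received so far and any feature drawn so far. It has no other access to them. Its memory and computation are unlimited. A learner with *budget* $q$ never makes more than $Q=qT$ evaluations in total, and it may distribute them adaptively among the rounds.

An adversary with *lag* $L\in\{1,\dots,T\}$ knows the instance. When choosing $(x_t,y_t)$ it also knows everything that happened up to the end of round $t-L$, including the learner's features, coins and predictions. Thus $L=T$ is the oblivious adversary, and $L=1$ means that the whole past is public. The regret is

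$$\sup_{\|f\|\le B}\ \mathbb E\left[\sum_{t=1}^T\ell_t(\hat y_t)-\ell_t(\langle f,\Phi(x_t)\rangle)\right].\tag{1}$$

Let $R(T,B,q,L,D)$ be the infimum over learners with budget $q$ of the supremum of (1) over instances and adversaries. The learner knows the five parameters.

We also consider *late labels*. Here $L=1$, and the adversary chooses $y_t$ after seeing everything up to and including $\hat y_t$. We denote this minimax regret by $R_{\rm late}(T,B,q,D)$.

Throughout, $T,q\ge2$ are integers, $B\ge1$ and $D\ge14\log_2T$. We write $[p]$ for $p$ clipped to $[-1,1]$, and $\asymp$ for equality up to universal constants.

## 3 Main Results

The upper bounds come from the following two algorithms, which Section 5 explains.

> **Algorithm 1: REFRESH** (parameters $M,s,\eta$)
>
> Split the rounds into epochs of length $L$, the last possibly shorter. In the epoch $t_0<t\le t_1$:
>
> 1. Draw $w_1,\dots,w_M\sim\mu$.
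> 2. Independently for each $j$, draw $s$ independent uniform indices $i\le t_0$. Set $g_j$ to the average of $t_0r_i\psi(x_i;w_j)$ over them. If $t_0=0$, set $g_j=0$.
> 3. In round $t$, put $\eta_t=\eta(1-\frac{t+t_0}{4T})$ and $p_t=\frac{\eta_t}M\sum_jg_j\psi(x_t;w_j)$. Predict $[p_t]$.
> 4. On receiving $y_t$, set $r_t=y_t-[p_t]$ and add $r_t\psi(x_t;w_j)$ to each $g_j$.

> **Algorithm 2: POOL** (parameters $N,K,\eta$)
>
> Draw $w_1,\dots,w_N\sim\mu$ once, and set all $g_j=0$. In round $t$:
>
> 1. Draw $K$ independent uniform indices $j\le N$. Let $p_t$ be $\eta_t=\eta(1-\frac t{2T})$ times the average of $g_j\psi(x_t;w_j)$ over them. Predict $[p_t]$.
> 2. On receiving $y_t$, set $r_t=y_t-[p_t]$. Draw $K$ new independent uniform indices. For each drawn index $j$, add $\frac NKr_t\psi(x_t;w_j)$ to $g_j$.

**Theorem 1.**

$$\frac{R(T,B,q,L,D)}T\asymp\min\left\{1,\ \frac B{\sqrt T}+\frac{B^2}q+\min\left\{\Big(\frac{B^4}{qL}\Big)^{1/3},\ B\Big(\frac D{qT}\Big)^{1/4}\right\}\right\}.$$

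*The upper bound is attained by REFRESH, by POOL, or by predicting zero. The lower bound holds for $\psi(x;w)=\operatorname{sgn}(w\cdot x)$, with $\mu$ uniform on a cube and inputs that have at most two nonzero coordinates.*

**Theorem 2 (Late labels).**

$$\frac{R_{\rm late}(T,B,q,D)}T\asymp\min\left\{1,\ \frac B{\sqrt T}+\frac B{\sqrt q}+B\Big(\frac{\min\{D,T\}}{qT}\Big)^{1/4}\right\}.$$

Solving for the budget gives the cost of optimal regret.

**Corollary 1.** *For every sufficiently large constant $C$ there is $c>0$ such that the following holds for $B\le c\sqrt T$. The number of evaluations necessary and sufficient for regret at most $CB\sqrt T$ is*

$$\Theta\big(\min\{BT^{5/2}/L,\ DT^2\}\big)\ \text{ with lag }L,\qquad\Theta\big(\min\{T^3,\ DT^2\}\big)\ \text{ with late labels.}$$

In particular, for $L=1$ the cost is $\Theta(BT^{5/2})$ as soon as $D\ge B\sqrt T$.

One may also put the supremum in (1) inside the expectation. The lower bounds and the bound for REFRESH are then unchanged, and the bound for POOL loses a logarithmic factor (Appendix B.2).

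## 4 Related Work

The closest work is Livni et al. (2017), whose sampling model we use. For $L=s=1$, REFRESH uses their estimator with uniform in place of weighted indices. Their $\tilde O(T^2)$ bound is for maintaining the coefficients of a function. Our lower bounds are for announcing its values, so the two are consistent.

Fixed random features are due to Rahimi and Recht (2007, 2009) and were used online by Lu et al. (2016). Dai et al. (2014) add new features during training and keep the old ones. These guarantees assume data independent of the features, and the case $L=T$ of our upper bound is a routine consequence of this approach. POOL combines fixed features with the attribute sampling of Hazan and Koren (2012). What is new about it is that it is optimal for short inputs.

Cesa-Bianchi et al. (2015) and Fernandez et al. (2019) prove lower bounds on the number of exact kernel entries used in training. Bach (2017) bounds the number of features needed for approximation. Gil-Fuster et al. (2026) determine the cost of evaluating a given quantum kernel expansion. Our learner is free to choose any representation and to share work among rounds.

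Adversaries that observe an algorithm's state have been studied for data streams (Ajtai et al., 2022). Ben-Eliezer and Yogev (2020) show that random samples withstand them at a price logarithmic in the size of the set system, a role played here by $D$. Hardt and Woodruff (2013) attack linear sketches adaptively, and Cherapanamjeri et al. (2023) treat kernel density estimation under adaptive queries. We know of no earlier lower bound for learning with exposed features.

Our proofs borrow three tools: replace-one stability (Bousquet and Elisseeff, 2002), an energy inequality of the type used for least mean squares filters (Hassibi et al., 1996), and rejection sampling from a shared list (Harsha et al., 2010). The distribution we start from in Section 6 resembles the crowdsourcing model of Karger et al. (2014).

## 5 Algorithms

Both algorithms imitate gradient descent in its dual averaging form. Let

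$$G_t=\sum_{i\le t}r_i\Phi(x_i),\qquad |r_i|\le2.$$

With an exact kernel we would use $p_t=\eta\langle G_{t-1},\Phi(x_t)\rangle$. In both algorithms, $g_j$ tracks $G_t(w_j)$.

The difficulty in REFRESH is that the residuals of an epoch depend on that epoch's features. The algorithm may overfit those features, and progress measured on them may vanish when they are replaced. We show that the loss is proportional to the squared size of the $g_j$. The slowly decreasing step size produces a gain of the same form, which pays for it.

### 5.1 Analysis

The first lemma reduces regret to a lower bound on $\sum_tr_tp_t$.

**Lemma 1.** *If $\hat y_t=[p_t]$ and $r_t=y_t-\hat y_t$, then for every $f$,*

$$\sum_t\ell_t(\hat y_t)-\ell_t(\langle f,\Phi(x_t)\rangle)\le\langle f,G_T\rangle-\sum_tr_tp_t.$$

*Proof.* Convexity gives $\ell_t(\hat y_t)-\ell_t(z)\le r_t(z-\hat y_t)$. If $p_t>1$ then $r_t\le0$, and if $p_t<-1$ then $r_t\ge0$. Hence $r_t\hat y_t\ge r_tp_t$. ∎

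The next two lemmas are proved in Appendices B.1 and B.2.

**Lemma 2.** *Run REFRESH with $\eta=M/(16T)\le1$ against an adversary with lag $L$. Then*

$$\mathbb E\sum_tr_tp_t\ge\frac\eta4\,\mathbb E\|G_T\|^2-2\eta T-\frac{\eta T^2}s.$$

**Lemma 3.** *If $\eta\le K/(4T)$, the regret of POOL against an adversary with any lag is at most*

$$\frac{B^2}\eta+2\eta T\Big(1+\frac NK\Big)+8BT\sqrt{\frac DN}.$$

*With late labels, the bound holds for every $\eta>0$ after adding $4\eta T^2/K$.*

**Proof of the upper bound in Theorem 1.** Predicting zero has regret at most $T/2$, so assume $B\le\sqrt T$. For REFRESH take

$$M=\big\lfloor\min\{q/2,\ B\sqrt T,\ (B^2qL)^{1/3}\}\big\rfloor\ge1,\qquad s=\Big\lfloor\frac{qL}{2M}\Big\rfloor\ge\frac{qL}{4M},\qquad\eta=\frac M{16T}.$$

Fewer than $T/L$ epochs have $t_0>0$, so the number of evaluations is at most $MT+MsT/L\le qT$. Since $B\|G_T\|-\frac\eta4\|G_T\|^2\le B^2/\eta$, Lemmas 1 and 2 bound the regret by

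$$\frac{16B^2T}M+\frac M8+\frac{M^2T}{4qL}=O\left(B\sqrt T+\frac{B^2T}q+T\Big(\frac{B^4}{qL}\Big)^{1/3}\right).$$

For POOL, when $D<\infty$, take $K=\lfloor q/2\rfloor$, $N=\lceil\sqrt{DqT}\rceil$ and $\eta=\min\{K/(4T),\,B/\sqrt{T(1+N/K)}\}$. Lemma 3 gives regret

$$O\big(B\sqrt T+B^2T/q+BT(D/(qT))^{1/4}\big).$$

Use whichever algorithm has the smaller bound. ∎

**Proof of the upper bound in Theorem 2.** With the same $K$ and $N$ and the best $\eta$, Lemma 3 gives $O(B\sqrt T+BT/\sqrt q+BT(D/(qT))^{1/4})$. This covers $D\le T$.

For larger $D$, let $p_1=0$. For $t>1$, let $p_t$ be the average of $\eta(t-1)r_i\psi(x_i;w)\psi(x_t;w)$ over $K$ fresh pairs $(i,w)$, with $i<t$ uniform. Its conditional mean is $\bar p_t=\eta\langle G_{t-1},\Phi(x_t)\rangle$, and $\mathbb E|p_t-\bar p_t|\le2\eta T/\sqrt K$. Expanding $\|G_T\|^2$ gives $\sum_tr_t\bar p_t\ge\frac\eta2\|G_T\|^2-2\eta T$. By Lemma 1 the regret is at most

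$$\frac{B^2}{2\eta}+2\eta T+\frac{4\eta T^2}{\sqrt K},$$

which is $O(B\sqrt T+BTq^{-1/4})$ for the best $\eta$. ∎

## 6 Lower Bounds

### 6.1 Construction

Fix $0<\gamma\le1/(4B)$ and an integer $J$. Coordinates are indexed by $0$ and by pairs $(t,k)$ with $t\le T$ and $k\le J$. Let $\mu$ be uniform on $[-1,1]^{1+TJ}$, and let $\psi(x;w)=\operatorname{sgn}(w\cdot x)$ with $\operatorname{sgn}0=0$. The inputs are the zero vector and

$$x_{t,k,\sigma}=\gamma\sigma\mathbf e_0+\mathbf e_{t,k},\qquad\sigma\in\{\pm1\}.$$

Write $u(w)$ for coordinate $0$ of $w$. Given $u(w)$, the value $\psi(x_{t,k,\sigma};w)$ is a random sign with mean $\gamma\sigma u(w)$. The comparator $f^*(w)=B\operatorname{sgn}u(w)$ has norm $B$ and satisfies

$$\langle f^*,\Phi(x_{t,k,\sigma})\rangle=\beta\sigma,\qquad\beta=B\gamma/2\le1/8.$$

In round $t$ the adversary draws a uniform sign $\sigma_t$ and presents $x_{t,k,\sigma_t}$ for a suitable $k$. For Theorem 1 the label is $\sigma_t$.

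Informally, each feature casts a weak vote on $\sigma_t$. It takes about $\gamma^{-2}$ evaluations to learn how to read that vote, and about $B/\gamma$ votes to match $f^*$. The adversary uses its choice of $k$ to cancel what the learner knew about each $u(w)$ as of $L$ rounds ago. The learner must therefore pay $B/\gamma^3$ again every $L$ rounds. Cancelling only the *known* part of $u(w)$ keeps the number of candidates $J$ small.

### 6.2 Analysis

Number the features $w_1,\dots,w_Q$ in order of first evaluation, padding with unused ones. The values $u_j=u(w_j)$ are independent and uniform on $[-1,1]$. Call $z_{ij}=\psi(x_i;w_j)$ the entry in row $i$ and column $j$. We may assume that no entry is read twice.

We first describe an *ideal game*. At the start of round $t$, the entries of row $t$ are generated as signs that are independent given $u$, $\sigma_t$ and the past, with means

$$\gamma\sigma_t(u_j-c_{tj}).\tag{2}$$

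The offsets $c_{tj}$ are defined recursively. At any moment, let $m_j$ be the mean of the density on $[-1,1]$ proportional to

$$v\mapsto\prod_{i:\ z_{ij}\text{ has been read}}\big(1+z_{ij}\gamma\sigma_i(v-c_{ij})\big).\tag{3}$$

Let $m_j(t)$ be its value at the end of round $t$, with $m_j(t)=0$ for $t\le0$. We set $c_{tj}=m_j(t-L)$.

Round $t$ is *active* if $\sum_jc_{\tau j}^2\le8\gamma^2Q$ for all $\tau\le t$. From the first inactive round on, the $m_j$ are frozen and the adversary plays $x=0$, $y=0$. Such rounds contribute nonnegative regret, so we count only active ones.

The *history* before round $t$ consists of the learner's coins and all earlier signs, labels and reads. Let $\nu_t$ be the conditional mean of $\sigma_t$ given this history and the entries read in round $t$ before the prediction.

**Lemma 4.** *In the ideal game, with probability at least $1/2$ all rounds are active. Moreover,*

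$$\mathbb E\sum_{t\text{ active}}\nu_t^2\le20\gamma^4LQ.$$

**Lemma 5.** *If $\gamma^4\le D/(48Q)$, there are a value of $J$ with $|\mathcal X|\le2^D$ and an adversary with lag $L$ whose game can be coupled with the ideal game so that they agree with probability at least $1-2/T$.*

The proofs are in Appendices B.3 and B.4. They also apply when $y_t$ is a randomized function of $\sigma_t$ and $\hat y_t$. The regret of one round against $f^*$ lies in $[-1,2]$. Passing from the ideal game to the real one therefore changes the expected regret by at most $6$.

We also use the *plain game*, in which the adversary always takes $k=1$ and every round is active. It has $c_{tj}=0$ and is oblivious. Appendix B.3 shows that in this game

$$\mathbb E\sum_t\nu_t^2\le2\gamma^2Q.\tag{4}$$

**Proof of the lower bound in Theorem 1.** First present $x_t=\mathbf e_{t,1}$ with independent uniform labels in $\{\pm1\}$. For some fixed label sequence, the learner's expected loss is at least $T/2$. The $\Phi(x_t)$ are orthonormal, so the comparator $\min\{1,B/\sqrt T\}\sum_ty_t\Phi(x_t)$ shows that

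$$R\ge\tfrac12\min\{T,B\sqrt T\}\ge\tfrac12.\tag{5}$$

Now consider an active round of the plain or ideal game. The learner's conditional expected loss is at least $(1-\nu_t^2)/2$, while $f^*$ loses $(1-\beta)^2/2$. The difference is at least $(\beta-\nu_t^2)/2$.

In the plain game take $\gamma=\min\{1/(4B),B/(8q)\}$. By (4),

$$R\ge\frac{B\gamma T}4-\gamma^2qT\ge\frac{B\gamma T}8=\Omega\big(T\min\{1,B^2/q\}\big).\tag{6}$$

In the ideal game take

$$\gamma=\min\left\{\frac1{4B},\ \Big(\frac B{160qL}\Big)^{1/3},\ \Big(\frac D{48qT}\Big)^{1/4}\right\}.$$

By Lemmas 4 and 5,

$$R\ge\frac{B\gamma T}8-10\gamma^4LqT-6\ge\frac{B\gamma T}{16}-6.$$

Since $R\ge1/2$, this gives $13R\ge B\gamma T/16$. The largest of this bound, (5) and (6) has the order claimed. ∎

**Proof of the lower bound in Theorem 2.** Inequality (5) still holds. In the other two games we change the label. Let $\hat\sigma_t=1$ if $\hat y_t\ge0$, and $\hat\sigma_t=-1$ otherwise. Let $y_t$ be $\sigma_t$ or $-\hat\sigma_t$ according to a fair coin.

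Averaged over this coin, $y_t\hat y_t\le0$, so the learner's expected loss is at least $1/2$. The conditional mean of $\sigma_ty_t$ is at least $(1-|\nu_t|)/2$. An active round therefore has conditional expected regret at least $\frac\beta2(1-\beta-|\nu_t|)$.

Suppose that $\mathbb E\sum_{t\text{ active}}\nu_t^2\le T/16$. By Cauchy–Schwarz, the total expected regret is then at least

$$\frac\beta2\Big(\frac78\cdot\frac T2-\frac T4\Big)=\Omega(B\gamma T).$$

In the plain game, (4) allows $\gamma=\min\{1/(4B),(32q)^{-1/2}\}$. In the ideal game with $L=1$, Lemmas 4 and 5 allow

$$\gamma=\min\{1/(4B),\ (320q)^{-1/4},\ (D/(48qT))^{1/4}\}.$$

Absorbing the additive $6$ as before completes the proof. ∎

## 7 Discussion

Whether sampling is as cheap as the kernel trick depends on how long the samples stay secret. For unrestricted inputs, $O(T^2)$ evaluations give optimal regret exactly when $L=\Omega(B\sqrt T)$. With no secrecy, storing features gains nothing in the exponent of $T$, and discarding each one after a single use is as good as any other strategy.

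Our lower bounds concern black-box learners. A learner that could inspect the coordinates of our inputs would read off $\sigma_t$ directly. The inputs are also sparse vectors in a space of large dimension, and it would be interesting to know the cost for dense inputs in a small dimension. Finally, for $L>1$ our upper bound assumes that predictions reach the adversary with the same lag as features. The lower bound still holds if they arrive sooner, but we do not claim that it is then tight.

## A Estimation Bounds

**Lemma 6.** *Let $\phi_1,\dots,\phi_n$ be vectors of norm at most $1$, and let $1\ge\eta_1\ge\dots\ge\eta_n>0$. Let $d,\delta\in\mathbb R^n$ and $\Delta_t=\sum_{i\le t}d_i\phi_i$. If*

$$d_t^2\le-d_t\big(\eta_t\langle\Delta_{t-1},\phi_t\rangle+\delta_t\big)\quad\text{for all }t,$$

*then $\|d\|_2\le2\|\delta\|_2$.*

*Proof.* We have

$$\eta_t(\|\Delta_t\|^2-\|\Delta_{t-1}\|^2)\le2d_t\eta_t\langle\Delta_{t-1},\phi_t\rangle+d_t^2\le-d_t^2-2d_t\delta_t.$$

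The left sides have a nonnegative sum, because $\Delta_0=0$ and $\eta_t$ is nonincreasing. Thus $\|d\|_2^2\le2\|d\|_2\|\delta\|_2$. ∎

**Lemma 7.** *For fixed $f$ with $\|f\|\le B$ and independent $w_1,\dots,w_N\sim\mu$,*

$$\mathbb E\max_{x\in\mathcal X}\Big|\frac1N\sum_jf(w_j)\psi(x;w_j)-\langle f,\Phi(x)\rangle\Big|\le4B\sqrt{D/N}.$$

*Proof.* Symmetrization and Massart's finite class lemma bound the left side by

$$\frac2N\sqrt{2\ln(2^{D+1})}\ \mathbb E\Big(\sum_jf(w_j)^2\Big)^{1/2}.$$

The last expectation is at most $B\sqrt N$. ∎

## B Proofs of Lemmas

### B.1 Proof of Lemma 2

Fix an epoch $t_0<t\le t_1$ of length $n\le L$. Condition on the earlier epochs and on the adversary's coins. Because of the lag, all examples and labels of this epoch are now fixed. Sums over $t$ below run over the epoch.

A *unit* is a feature together with its $s$ indices. The units $\omega_1,\dots,\omega_M$ are independent and identically distributed. The initial value of a unit with feature $w$ is $G_{t_0}(w)+\zeta$, where $\mathbb E[\zeta\mid w]=0$ and $V:=\mathbb E\zeta^2\le4T^2/s$.

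Let $A_t$ be the expectation of $\frac1M\sum_jg_j^2$ after round $t$. Let $A_{t_0}=\|G_{t_0}\|^2+V$ be its value after initialization. Expanding the update gives

$$2\,\mathbb E[r_tp_t]\ge\eta_t(A_t-A_{t-1})-4\eta.$$

Put $\theta_\tau=\eta(1-\frac\tau{2T})$ and $S=\sum_tA_{t-1}$. Summation by parts yields

$$2\,\mathbb E\sum_tr_tp_t\ge\eta_{t_1}A_{t_1}-\theta_{t_0}A_{t_0}+\frac\eta{4T}S-4\eta n.\tag{7}$$

**Replacing one unit.** Let $\omega_0$ be a new independent unit. Run the epoch a second time with $\omega_0$ in place of $\omega_1$, obtaining $p'_t$ and $r'_t$. Let $a_t$ be the value of $\omega_1$ after round $t$ in the first run, and $a'_t$ that of $\omega_0$ in the second. By symmetry, $\mathbb Ea_t^2=\mathbb E(a'_t)^2=A_t$.

Set $d_t=r_t-r'_t$, $\phi_t=M^{-1/2}(\psi(x_t;w_j))_{j=2}^M$ and $\Delta_t=\sum_{t_0<i\le t}d_i\phi_i$. Then, with the Euclidean inner product,

$$p_t-p'_t=\eta_t\langle\Delta_{t-1},\phi_t\rangle+\delta_t,\qquad|\delta_t|\le\frac\eta M(|a_{t-1}|+|a'_{t-1}|).$$

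Clipping is nondecreasing and $1$-Lipschitz, so $d_t^2\le-d_t(p_t-p'_t)$. Lemma 6 and $\eta=M/(16T)$ give

$$\mathbb E\|d\|_2^2\le4\,\mathbb E\|\delta\|_2^2\le\frac{16\eta^2}{M^2}S=\frac S{16T^2}.$$

**Passing to the true norm.** Let $b$ be the final value that $\omega_0$ would have if it were updated with the residuals of the first run. These residuals are independent of $\omega_0$, so $\mathbb Eb^2=\mathbb E\|G_{t_1}\|^2+V$. Also $(b-a'_{t_1})^2\le\|d\|_1^2\le n\|d\|_2^2$.

Apply the inequality $a^2\ge(1-\kappa)b^2-(b-a)^2/\kappa$ with $a=a'_{t_1}$ and $\kappa=n/(4T)$. We obtain

$$A_{t_1}\ge(1-\kappa)\big(\mathbb E\|G_{t_1}\|^2+V\big)-\frac S{4T}.$$

Substitute this in (7). Since $\eta_{t_1}\le\eta$, the terms in $S$ have a nonnegative sum. Since $(1-\kappa)\eta_{t_1}\ge\eta_{t_1}-\kappa\eta=\theta_{t_1}$, we are left with

$$2\,\mathbb E\sum_tr_tp_t\ge\theta_{t_1}\mathbb E\|G_{t_1}\|^2-\theta_{t_0}\|G_{t_0}\|^2-\frac{\eta n}{2T}\cdot\frac{4T^2}s-4\eta n.$$

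Take expectations and sum over the epochs. The first two terms telescope, and $\theta_T=\eta/2$. ∎

### B.2 Proof of Lemma 3

Give $\mathbb R^N$ the inner product $\langle a,b\rangle_N=\frac1N\sum_ja_jb_j$. Put $\phi_t=(\psi(x_t;w_j))_j$. Let $g^{(t)}$ be the state after round $t$, and let $A_t=\mathbb E\|g^{(t)}\|_N^2$.

The update adds $r_t\tilde\phi_t$. Given everything before the update, $\tilde\phi_t$ has mean $\phi_t$ and expected squared norm at most $1+N/K$. With $\bar p_t=\eta_t\langle g^{(t-1)},\phi_t\rangle_N$, expanding the square and summing by parts gives

$$\mathbb E\sum_tr_t\bar p_t\ge\frac\eta4A_T+\frac\eta{4T}\sum_tA_{t-1}-2\eta T\Big(1+\frac NK\Big).$$

The error $\xi_t=p_t-\bar p_t$ has conditional mean zero, and $\mathbb E\xi_t^2\le\eta^2A_{t-1}/K$. If $y_t$ is fixed before the indices are drawn and $\eta\le K/(4T)$, then

$$\mathbb E[r_t\xi_t]=\mathbb E\big[([\bar p_t]-[p_t])\xi_t\big]\ge-\mathbb E\xi_t^2\ge-\frac\eta{4T}A_{t-1}.$$

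With late labels we use instead

$$\mathbb E[r_t\xi_t]\ge-2\eta\sqrt{A_{t-1}/K}\ge-\frac\eta{4T}A_{t-1}-\frac{4\eta T}K.$$

Hence

$$\mathbb E\sum_tr_tp_t\ge\frac\eta4A_T-2\eta T\Big(1+\frac NK\Big),\tag{8}$$

with a further $4\eta T^2/K$ subtracted for late labels.

Fix $f$ and let $h=(f(w_j))_j$, so that $\mathbb E\|h\|_N^2\le B^2$. The updates are unbiased, so $\mathbb E\sum_tr_t\langle h,\phi_t\rangle_N=\mathbb E\langle h,g^{(T)}\rangle_N$. By Lemma 7,

$$\mathbb E\langle f,G_T\rangle\le\mathbb E\langle h,g^{(T)}\rangle_N+8BT\sqrt{D/N}\le\frac{B^2}\eta+\frac\eta4A_T+8BT\sqrt{D/N}.$$

Lemma 1 and (8) finish the proof. ∎

*A comparator chosen in hindsight.* In this case we must bound $B\,\mathbb E\|G_T\|$. Consider a class of functions bounded by $1$ with worst-case Rademacher complexity $\mathcal R_N$. Theorem 1 of Srebro et al. (2010), for the loss $z^2$, implies that with probability at least $1-1/N$ every member $h$ satisfies

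$$\|h\|^2\le2\|h\|_N^2+O\big(\mathcal R_N^2\log^3N+(\log N)/N\big).$$

Apply this to the absolutely convex hull of the $\Phi(x)$, which contains $G_T/(2T)$ and has $\mathcal R_N^2=O(D/N)$. The update errors are martingale differences, so $\mathbb E\|G_T-g^{(T)}\|_N^2\le4TN/K$. Therefore

$$\mathbb E\|G_T\|=O\Big(\sqrt{A_T}+\sqrt{TN/K}+T\sqrt{D\log^3N/N}\Big).$$

Together with (8), this gives the bounds of Section 5.1 up to a factor $O(\log^{3/2}N)$.

### B.3 Proof of Lemma 4 and of (4)

Consider the filtration that contains the learner's coins from the start. It reveals $\sigma_t$ at the beginning of round $t$, and reveals entries and labels as the learner sees them. Offsets and choices of entries are functions of what has already been revealed. By Bayes' rule, the $u_j$ are therefore conditionally independent with densities (3), and each $m_j$ is a martingale.

Take a density on $[-1,1]$ with mean $m$ and variance $V\le1$. Multiplying it by $1+a(v-c)$, where $|a|\le\gamma\le1/4$ and $|c|\le1$, and renormalizing moves the mean by

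$$\left|\frac{aV}{1+a(m-c)}\right|\le2\gamma.\tag{9}$$

So each read changes a single $m_j$, by at most $2\gamma$. Let $Q_\tau$ be the number of reads in round $\tau$. Orthogonality of martingale increments gives, for $t'<t$,

$$\mathbb E\sum_j\big(m_j(t)-m_j(t')\big)^2\le4\gamma^2\,\mathbb E\sum_{t'<\tau\le t}Q_\tau.\tag{10}$$

In particular, the submartingale $\sum_jm_j(t)^2$ has final expectation at most $4\gamma^2Q$. By Doob's inequality, it ever exceeds $8\gamma^2Q$ with probability at most $1/2$. This is the first claim.

**Information in one round.** Fix a history before round $t$ that makes the round active. Let $P_\sigma$ be the law of the sequence of reads made in this round before the prediction, given $\sigma_t=\sigma$.

Define a reference law $P_0$ as follows. A read in row $t$ returns a fair sign. A read of $z_{ij}$ with $i<t$ returns a sign of mean $\gamma\sigma_i(m_j^0-c_{ij})$, where $m_j^0$ is computed from (3) without the factor $i=t$. This law does not depend on $\sigma_t$. By Pinsker's inequality and the variational bound on mutual information,

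$$\tfrac12\mathbb E\nu_t^2\le I(\sigma_t;\text{reads})\le\mathbb E\,\mathrm{KL}(P_{\sigma_t}\|P_0).\tag{11}$$

We apply the chain rule to the right side. The divergence between signs of means $a$ and $b$ is at most $(a-b)^2/(1-b^2)$. Under $P_{\sigma_t}$, a read of $z_{ij}$ has conditional mean $\gamma\sigma_i(m_j-c_{ij})$.

For $i<t$, (9) gives $|m_j-m_j^0|\le2\gamma$. The reference mean is at most $1/2$ in absolute value, so such a read contributes at most $6\gamma^4$.

A read of $z_{tj}$ contributes at most $\gamma^2(m_j-c_{tj})^2$, with $m_j$ taken just before the read. This happens at most once for each $j$, at a stopping time. During the round, $(m_j-c_{tj})^2$ is a nonnegative submartingale. The expected contribution is therefore at most $\gamma^2\mathbb E(m_j(t)-m_j(t-L))^2$.

Average over histories, sum over $j$ and $t$, and use (10). Each round lies in at most $L$ of the windows $(t-L,t]$, so

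$$\tfrac12\mathbb E\sum_{t\text{ active}}\nu_t^2\le6\gamma^4Q+4\gamma^4LQ\le10\gamma^4LQ.$$

**The plain game.** Condition also on all the $u_j$. They are independent of $\sigma_t$, so this cannot decrease the mutual information in (11). Take the reference law with fair signs in row $t$ and the true law in earlier rows. A read in row $t$ contributes at most $\gamma^2$, and other reads contribute nothing. This proves (4). ∎

### B.4 Proof of Lemma 5

Put $H=T^2e^{16\gamma^4Q}$ and $J=\lceil2TH\rceil$. Then

$$|\mathcal X|=2TJ+1\le5T^4e^{16\gamma^4Q}\le T^7e^{D/3}\le2^D.$$

The adversary computes the offsets from the actual transcript using (3). Consider an active round $t$. Condition on all the $u_j$, on $\sigma_t$, on the earlier rows and on the history. None of these depends on the coordinates $(t,k)$ of any feature. Hence the candidate rows

$$Z_k=\big(\psi(x_{t,k,\sigma_t};w_j)\big)_{j\le Q},\qquad k\le J,$$

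are independent. Each has the product law $\pi_0$ with means $\gamma\sigma_tu_j$. Let $\pi_1$ be the product law (2), and let $\Lambda=\pi_1/\pi_0$.

The adversary examines the candidates in order and accepts $k$ with probability $\min\{1,\Lambda(Z_k)/H\}$. It presents the first accepted candidate, or $k=1$ if there is none. The ratio $\Lambda$ involves only columns with $c_{tj}\ne0$. Their features were evaluated by the end of round $t-L$, so this rule respects the lag.

Because the round is active,

$$\mathbb E_{\pi_1}\Lambda=\prod_j\Big(1+\frac{\gamma^2c_{tj}^2}{1-\gamma^2u_j^2}\Big)\le\exp\Big(2\gamma^2\sum_jc_{tj}^2\Big)\le e^{16\gamma^4Q}.$$

Markov's inequality gives $\pi_1(\Lambda>H)\le T^{-2}$. The measure $\min\{\pi_1,H\pi_0\}$ thus has mass at least $1-T^{-2}$. An accepted row is distributed as its normalization, which is within $T^{-2}$ of $\pi_1$ in total variation.

Each candidate is accepted with probability at least $1/(2H)$, so all are rejected with probability at most $e^{-T}\le T^{-2}$. The conditional law of row $t$ is therefore within $2T^{-2}$ of its law in the ideal game. Coupling the games one round at a time proves the lemma. ∎
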